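# Limits of algebraic tests for general Gaussian latent tree models

Claude

*Autonomous unpublished manuscript*

## Abstract

An algebraic test of a Gaussian latent tree model estimates $J$ constraints without bias, each by a kernel of $k$ observations, and rejects when some standardized estimate is large. We determine how sensitive the best possible list of kernels can be. Fix a tree with at least three observed nodes, and consider correlation matrices at entrywise distance at least $\delta$ from its model, with $\rho=\delta\sqrt k$ small. For $k\ge4$ and $J$ above a constant depending on the tree, the best worst-case ratio of kernel mean to kernel standard deviation has order $\rho$ if no node is latent, $\min\{\rho^2,\rho^3e^{\Theta(J^{1/3})}\}$ if there are latent nodes but no two are adjacent, and $\min\{\rho^2,J^6\rho^4\}$ otherwise. The impossibility bounds cover all square-integrable kernels. In particular, among fixed lists the constraints of Leung and Drton have the optimal exponent. For tests with a fixed list and a nondegenerate normal calibration, the best detectable distances from $n$ observations are of order $n^{-1/2}$, $n^{-1/6}$ and $n^{-1/8}$ in the three cases.

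## 1 Introduction

Gaussian latent tree models explain correlations by a tree of variables, only some of which are observed. Their fit can be assessed through polynomial constraints on the covariance matrix. Shiers et al. (2016) found these constraints when the observed variables are the leaves, and Leung and Drton (2018) extended them to observed inner nodes. The latter authors also proposed estimating each polynomial by an average whose variance does not collapse at singularities, at some cost in efficiency. Sturma et al. (2024) developed this into a general test of equalities and inequalities based on incomplete U-statistics; see also Leung and Sturma (2024).

A model has many descriptions by constraints, and the test depends on which one is used. Barnhill et al. (2025) found in simulations that redundant constraints and kernels of higher order can improve it. This raises the question of how much can be gained by such choices. The literature on Łojasiewicz inequalities compares distance with constraint violation for a given description (Kollár, 1999; Baldi et al., 2022). The impossibility results of Bei and Navjeevan (2026) concern inference on a given function with vanishing gradient. We know of no earlier bound that holds over all descriptions of a latent tree model.

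Our contributions are as follows. Section 2 gives the optimal sensitivity as a function of the number and the order of the kernels, for every latent tree with at least three observed nodes. It depends on whether there are latent nodes and whether two of them are adjacent. Section 3 turns this into statements about power, and Section 4 discusses their scope. The main proofs are in Section 5.

**Notation.** We write $\|\cdot\|_\infty$ for the largest absolute entry. The symbols $E_\Sigma$ and $\mathrm{sd}_\Sigma$ refer to i.i.d. observations from $N(0,\Sigma)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. A subscript $T$ allows dependence on the tree.

## 2 Margins for general Gaussian latent trees

Let $T$ be a tree with observed nodes $1,\dots,m$, where $m\ge3$. The other nodes are latent and have degree at least three. Let $ph(p,q)$ be the set of edges on the path from $p$ to $q$, and let $\mathcal C(T)$ consist of the matrices with unit diagonal and entries

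$$
\sigma_{pq}=\prod_{e\in ph(p,q)}\theta_e,\qquad \theta_e\in[-1,1]. \tag{2.1}
$$

The model $\mathcal M(T)$ consists of the positive definite matrices whose correlation matrix is in $\mathcal C(T)$. For $\Sigma$ with unit diagonal, put $d(\Sigma)=\min_{\Sigma'\in\mathcal C(T)}\|\Sigma-\Sigma'\|_\infty$. A *$\delta$-alternative* is a positive definite correlation matrix with $d(\Sigma)\ge\delta$.

A *kernel of order $k$* is a measurable function $h:(\mathbb R^m)^k\to\mathbb R$ that is not almost everywhere constant and is square-integrable for every positive definite $\Sigma$. It is *valid* if $E_\Sigma h\le0$ on $\mathcal M(T)$. An equality constraint gives two valid kernels, $h$ and $-h$. The *margin* of a list $\mathcal H$ of valid kernels is

$$
\gamma_{\mathcal H}(\Sigma)=\max_{h\in\mathcal H}\frac{E_\Sigma h}{\mathrm{sd}_\Sigma(h)} .
$$

When the margin is positive, an average of about $\gamma_{\mathcal H}(\Sigma)^{-2}$ independent kernel values is needed before any violation exceeds its standard error.

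We distinguish three kinds of trees.

| Latent nodes of $T$ | $\kappa$ | $G_\kappa(\rho,J)$ |
|---|---|---|
| none | $1$ | $\rho$ |
| some, no two adjacent | $3$ | $\min\{\rho^2,\ \rho^3\exp(J^{1/3})\}$ |
| at least two adjacent | $4$ | $\min\{\rho^2,\ J^6\rho^4\}$ |

The single factor model has $\kappa=3$. A binary phylogenetic tree with at least four leaves has $\kappa=4$.

**Theorem 2.1.** *There are absolute constants $\rho_0,C>0$ and constants $c_T,J_T>0$ such that the following hold whenever $0<\rho=\delta\sqrt k\le\rho_0$.*

*(a) For all $J,k\ge1$ and every list $\mathcal H$ of at most $J$ valid kernels of order $k$, some $\delta$-alternative $\Sigma$ satisfies*
$$\gamma_{\mathcal H}(\Sigma)\le C\,G_\kappa(\rho,CJ).$$
*It differs from the identity only in a principal block of size at most four, and $\|\Sigma-I\|_\infty=O(\delta)$ for fixed $J$.*

*(b) For $k\ge4$ and $J\ge J_T$, there is a list of at most $J$ valid polynomial kernels of order $k$ such that every $\delta$-alternative satisfies*
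$$\gamma_{\mathcal H}(\Sigma)\ge c_T\,G_\kappa(\rho,c_TJ).$$

*(c) Take the constraints in Corollary 2.2 of Leung and Drton (2018), over all labelings of their indices. Every $\delta$-alternative violates one of them by at least $c_T\delta^\kappa$.*

Fixed polynomial kernels have bounded variance over correlation matrices. Parts (a) and (c) thus show that the constraints of Leung and Drton have worst-case margin of order $\delta^\kappa$, and that no fixed list has a better order. This remains true for lists that are redesigned for each $\delta$, provided $J$ and $k$ stay bounded.

When there is a latent node, no list does better than order $\rho^2$. The number of kernels necessary and sufficient to reach that order is, up to constants depending on $T$,

$$
\log^3(1/\rho)\quad\text{if }\kappa=3,\qquad\qquad \rho^{-1/3}\quad\text{if }\kappa=4 .
$$

The obstructions come from the inequalities. A latent node imposes $\sigma_{12}\sigma_{13}\sigma_{23}\ge0$. Near the identity, one kernel can improve on this cubic only on a set of bounded volume in the coordinates $\log|\sigma_{pq}|$. Two adjacent latent nodes impose $|\sigma_{13}\sigma_{24}|\le|\sigma_{12}\sigma_{34}|$. In a suitable family of matrices that violate it by a relative amount $\eta$, one kernel can improve on the corresponding quartic only on a fraction $O(\sqrt\eta)$. Lemmas 5.2 and 5.3 make these statements precise.

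## 3 Testing a latent tree model

### 3.1 Maximum tests

Given $n$ observations, let $\bar h$ estimate $E_\Sigma h$, with estimated standard error $\hat s_h>0$. Consider the test that rejects when

$$
\max_{h\in\mathcal H}\ \bar h/\hat s_h>\hat q ,
$$

where $\hat q$ is a possibly random critical value. The list, $J$, $k$ and $\delta$ may depend on $n$, subject to $\rho\le\rho_0$. Let $N=N_n$ denote an effective number of kernel evaluations. Along a sequence $\Sigma_n$, consider the following conditions.

- **(A1)** For some $c>0$, with probability tending to one, $\hat s_h\ge c\,\mathrm{sd}(h)/\sqrt N$ for all $h\in\mathcal H$.
- **(A2)** If $b_n\sqrt{\log(2J)}\to0$, then $\limsup P\{\max_h(\bar h-Eh)/\hat s_h>\hat q-b_n\}\le\alpha$.
- **(A3)** We have $\hat q=O_P(\sqrt{\log(2J)})$, and $|\bar h-Eh|+\hat s_h=O_P(\mathrm{sd}(h)/\sqrt N)$ for every deterministic choice $h=h_n\in\mathcal H$.

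**Corollary 3.1.** *(a) Let $\Sigma_n$ be the alternatives in Theorem 2.1(a). If (A1) and (A2) hold and $\sqrt{N\log(2J)}\,G_\kappa(\rho,CJ)\to0$, then the power at $\Sigma_n$ has limit superior at most $\alpha$.*

*(b) Use the lists in Theorem 2.1(b). If $\sqrt{N/\log(2J)}\,G_\kappa(\rho,c_TJ)\to\infty$, then the power tends to one along every sequence of $\delta$-alternatives satisfying (A3).*

*Proof.* In (a), on the event in (A1), every ratio $Eh/\hat s_h$ is at most a constant multiple $b_n$ of $\sqrt N\,G_\kappa(\rho,CJ)$. Rejection then implies the event in (A2). In (b), a kernel attaining the margin satisfies
$$\bar h-\hat q\hat s_h\ge \mathrm{sd}(h)\Big\{c_TG_\kappa(\rho,c_TJ)-O_P\big(\sqrt{\log(2J)/N}\big)\Big\}. \qquad\square$$

### 3.2 Fixed descriptions

Suppose that the list is fixed and $\Sigma_n\to I$. Conditions (A1)–(A3) hold with $N=n$ if the variables $\sqrt n(\bar h-Eh)$ are jointly asymptotically normal with positive variances, and $\hat s_h$ and $\hat q$ are computed from a consistent estimate of the limiting covariance. We call this a *nondegenerate normal calibration*. For polynomial kernels averaged over disjoint blocks it follows from Lyapunov's theorem. It is also the property for which the estimators of Leung and Drton (2018) and Sturma et al. (2024) were designed.

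Under such a calibration, every fixed description has asymptotic power at most $\alpha$ against some $\delta$-alternatives whenever

$$
\delta=o\big(n^{-1/(2\kappa)}\big).
$$

Conversely, by Theorem 2.1(c) and the proof above, the description of Leung and Drton has power tending to one under (A3) once $\delta\,n^{1/(2\kappa)}\to\infty$.

*Remark.* The loss is caused by the form of the test. Since $d$ is 1-Lipschitz, a conservative test that thresholds $d$ at the sample correlation matrix detects distances of order $n^{-1/2}$ for any fixed tree. Thus a binary phylogenetic tree with $m\ge4$ can be tested with order $\delta^{-2}$ observations, while a fixed description with a nondegenerate normal calibration needs order $\delta^{-8}$.

## 4 Discussion

Theorem 2.1 quantifies two of the remedies studied by Barnhill et al. (2025). Under (A1)–(A3), with $k$ fixed and $N$ of order $n$, redundant constraints improve the detectable distance for $\kappa=4$ from $n^{-1/8}$ to $n^{-1/4}$ and no further. This takes about $n^{1/12}$ constraints. Both statements hold up to logarithmic factors. The kernel order enters only through $\delta\sqrt k$. With $N=n/k$ disjoint blocks and bounded $J$, the threshold in Corollary 3.1 is $n^{-1/2}N^{(\kappa-1)/(2\kappa)}$. If there is a latent node, this is slower than $n^{-1/2}$ whenever the number of blocks diverges.

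We have not optimized the dependence on $T$ in parts (b) and (c), nor determined the constant in the exponent for $\kappa=3$. For growing lists, (A1)–(A3) are assumptions, and we prove no new bootstrap theorem. Complete U-statistics with degenerate kernels need not satisfy (A1) with $N=n$, so the rates in Section 3.2 do not apply to them.

## 5 Supplementary material

### 5.1 Proof of Theorem 2.1(a)

Put $u=k^{-1/2}$. Given three or four observed nodes and a vector $x=(x_{pq})$ indexed by their pairs, let $\Sigma(x)$ be the identity matrix with entries $ux_{pq}$ inserted symmetrically. It is positive definite on the cube $\mathcal B=\{\|x\|_\infty\le1/32\}$. Our first lemma is a version of the classical Cramér–Rao and Bhattacharyya bounds.

**Lemma 5.1.** *For every kernel $h$ there is $\nu>0$ such that all partial derivatives of orders one to four of $F(x)=-E_{\Sigma(x)}h/\nu$ are bounded by one on $\mathcal B$, and*
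$$E_{\Sigma(x)}h\,/\,\mathrm{sd}_{\Sigma(x)}(h)\le C\max\{-F(x),0\},\qquad x\in\mathcal B .$$

*Proof.* For complex $z$ with $\|z\|_\infty\le1/16$, the operator norm of $\Sigma(z)^{-1}-I$ is at most $3/13$. The Gaussian density $p_z$ of the selected coordinates extends holomorphically to these $z$ and still integrates to one. For $x\in\mathcal B$, differentiating along the segment from $x$ to $z$ gives
$$|p_z(y)-p_x(y)|\le Cu(1+|y|^2)e^{-5|y|^2/13},$$
while $p_x(y)\ge ce^{-8|y|^2/13}$. Hence
$$\int|p_z|^2/p_x=1+\int|p_z-p_x|^2/p_x\le1+C/k .$$
For $k$ observations this integral is at most $e^C$. By Cauchy–Schwarz, the holomorphic function $z\mapsto E_{\Sigma(z)}h$ differs from $E_{\Sigma(x)}h$ by at most $C\,\mathrm{sd}_{\Sigma(x)}(h)$. Choose $x$ minimizing this standard deviation, which is positive and continuous on $\mathcal B$. Cauchy's estimates give the claim with $\nu$ a constant multiple of the minimum. $\square$

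Let $F_1,\dots,F_J$ be the functions associated with the list. They are nonnegative wherever $\Sigma(x)\in\mathcal C(T)$. We need a $\delta$-alternative at which none of them is very negative.

**No latent nodes.** Choose a path $1-2-3$, and put $x_{13}=2\rho$ and $x_{12}=x_{23}=0$. Members of $\mathcal C(T)$ satisfy $\sigma_{13}=\sigma_{12}\sigma_{23}$, so $d(\Sigma(x))\ge\delta$. Also $F_j(x)\ge F_j(0)-2\rho\ge-2\rho$. This settles $\kappa=1$.

**One latent node.** Starting at a latent node, walk outward in three different branches until the first observed nodes, labeled $1,2,3$, are reached. Giving weight zero to all other edges shows that

$$
\Sigma(x)\in\mathcal C(T)\quad\text{if }x_{pq}=\lambda_p\lambda_q\text{ with }|\lambda_p|\le1 . \tag{5.1}
$$

Members of $\mathcal C(T)$ have $\sigma_{12}\sigma_{13}\sigma_{23}\ge0$. So $d(\Sigma(x))\ge\delta$ if all three coordinates of $x$ are at most $-\rho$.

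The point $x^*=-\rho(1,1,1)$ is the average of the three permutations of $3\rho(1,-1,-1)$, each of which has the form (5.1). Taylor expansion about $x^*$ gives

$$
F_j(x^*)\ge-C\rho^2\quad\text{for all }j. \tag{5.2}
$$

This proves the bound $\rho^2$ for both $\kappa=3$ and $\kappa=4$.

For the second bound when $\kappa=3$, write $x=(x_1,x_2,x_3)$ and $K=\{x:x_1x_2x_3\ge0\}$. Call $\int dz/(z_1z_2z_3)$ the *logarithmic volume* of a subset of $(0,1]^3$.

**Lemma 5.2.** *Let $P$ be a polynomial of degree at most two that is positive on $K\cap[-1,1]^3$. Then $\{z\in(0,1]^3:P(-z)<0\}$ has logarithmic volume at most $C$.*

*Proof.* After scaling, $P=1+\sum_i l_ix_i+\sum_{i\le j}A_{ij}x_ix_j$. On a line through the origin in a coordinate plane, parametrized by arc length, $P$ has the form $1+ls+As^2$ and is positive for $|s|\le1$. Thus $A+1\ge|l|$, and adding $s^2$ makes it nonnegative on the whole line. So $P+|x|^2\ge0$ on the coordinate planes. With $a_i=A_{ii}+2$, it follows that
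$$a_i\ge1,\qquad |l_i|\le2\sqrt{a_i},\qquad |A_{ij}|\le2\sqrt{a_ia_j}\quad(i<j).$$

Partition $(0,1]^3$ into dyadic boxes $\prod_i(t_i/2,t_i]$. For one box, put $y_0=1$ and $y_i=\sqrt{a_i}\,t_i$. Let $y_-$ and $y_+$ be the least and greatest of these four numbers.

Take $z$ in the box. Reversing coordinate $i$ of $-z$ gives a point of $K$ and changes $P$ by at most $12y_iy_+$. Reversing all three coordinates gives a point of $K$ and changes $P$ by at most $12y_0y_+$. Therefore
$$P(-z)\ge-12y_-y_+ .$$

As a polynomial in the variables $z_i/t_i$, the function $P(-z)$ has $1$ and $y_i^2-2t_i^2$ among its coefficients. One of these is at least $y_+^2/3$. By equivalence of norms, its supremum norm on the box is at least $cy_+^2$.

The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_V|Q|\le(4d\,|V|/|\omega|)^r\sup_\omega|Q|$$
for a polynomial $Q$ of degree at most $r$, a convex body $V\subset\mathbb R^d$ and a measurable subset $\omega$ of positive volume. So the part of the box where $P(-z)<0$ has logarithmic volume at most $C\sqrt{y_-/y_+}$.

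Since $y_0=1$, at most $C(j+1)^3$ boxes have $2^j\le y_+/y_-<2^{j+1}$. The total is at most $C\sum_{j\ge0}(j+1)^32^{-j/2}$. $\square$

Define $\Phi(x)=(x_1+x_2x_3,\ x_2+x_1x_3,\ x_3+x_1x_2)$. For small $x$ in the interior of $K$, this map preserves signs, and
$$|\Phi_1\Phi_2|=|x_1x_2|+|x_3|\,(x_1^2+x_2^2+|x_1x_2x_3|)\le|\Phi_3| .$$
The same holds after permuting indices. The three ratios $\Phi_i\Phi_j/\Phi_l$ thus lie in $(0,1]$ and can serve as squared loadings in (5.1). By continuity, $F_j\circ\Phi\ge0$ on $K$ near the origin.

Let $t=2\rho\exp(C_1J^{1/3})$, where $C_1^3$ exceeds the constant in Lemma 5.2. If $t^2>\rho$, then $t^3\ge\rho^2$ and (5.2) suffices. Otherwise $t\le\sqrt{\rho_0}$ is small. The quadratic Taylor polynomial $Q_j$ of $F_j\circ\Phi$ at zero has error at most $C_2t^3$ on $[-t,t]^3$. Lemma 5.2 applies to $P_j(x)=Q_j(tx)+2C_2t^3$.

The cube $[2\rho/t,1]^3$ has logarithmic volume $C_1^3J$, so it contains a point $z$ with $P_j(-z)\ge0$ for all $j$. The coordinates of $x=\Phi(-tz)$ are at most $-2\rho+t^2\le-\rho$, and $F_j(x)\ge-3C_2t^3$ for all $j$. Together with (5.2), this settles $\kappa=3$.

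**Two adjacent latent nodes.** Walk outward as before to find observed nodes $1,2$ from one latent node and $3,4$ from the other, avoiding the edge that joins the two. Then $\Sigma(x)\in\mathcal C(T)$ if

$$
x_{12}=\lambda_1\lambda_2,\quad x_{34}=\lambda_3\lambda_4,\quad x_{pr}=\theta\lambda_p\lambda_r\ \ (p\le2<r),\qquad |\theta|,|\lambda_p|\le1. \tag{5.3}
$$

Fix small $t,\eta>0$. For $\beta\in(0,\infty)^4$, define $\chi(\beta)$ by $\chi_{12}=t(1-\eta)\beta_1\beta_2$ and $\chi_{pq}=t\beta_p\beta_q$ for the other pairs. For one function $F=F_j$ and one $\beta\in[1,2]^4$, put
$$\Lambda(w)_{pq}=\chi_{pq}(\beta)\,\frac{w_p+w_q}2,\qquad g(w)=F(\Lambda(w)),\qquad w\in[-5,5]^4 .$$

Write $\mathbf 1=(1,1,1,1)$ and $\mathcal D=\{\mathbf 1,e_1,e_2,e_3,e_4\}$. Then $\Lambda(\mathbf 1)=\chi(\beta)$. For $v\in\mathcal D$ and small $s$, the point $\Lambda(\mathbf 1+sv)$ is again in the image of $\chi$. The direction $\mathbf 1$ multiplies $\beta$ by $\sqrt{1+s}$, and the direction $e_p$ multiplies $\beta_p$ by $1+s/2$.

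**Lemma 5.3.** *There are absolute constants $c_0,C_0>0$ with the following property. If $t,\eta\le c_0$ and $g(\mathbf 1)<-C_0\eta t^4$, then there is $v\in\mathcal D$ such that*
$$g(\mathbf 1+sv)\ge0\qquad\text{whenever } C_0\sqrt\eta\le|s|\le c_0 .$$

*Proof.* Consider the hyperplanes $W=\{w_1=w_2\}$ and $W'=\{w_3=w_4\}$, and put
$$a=\frac{w_1+w_2}2,\qquad b=\frac{w_3+w_4}2,$$
$$D=ab-\frac{(w_1+w_3)(w_2+w_4)}4=\frac{(w_1-w_4)(w_3-w_2)}4 .$$
Suppose that

$$
w\in W,\qquad a>0,\qquad b\ne0,\qquad \eta<D/(ab)<1. \tag{5.4}
$$

Then $\Lambda(w)$ has the form (5.3), with
$$\theta^2=\frac{1-D/(ab)}{1-\eta},\qquad \lambda_p=\beta_p\sqrt{ta(1-\eta)},\qquad \lambda_r=\frac{\beta_r\sqrt t\,(w_1+w_r)}{2\theta\sqrt{a(1-\eta)}}\qquad(p\le2<r).$$
The loadings have modulus at most one once $t$ is small in terms of lower bounds on $a$ and $1-D/(ab)$. In that case $g(w)\ge0$. The same holds on $W'$, with the roles of $a$ and $b$ exchanged.

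Let $P$ be the cubic Taylor polynomial of $g$ at $\mathbf 1$, and set
$$M=t^4+\sup\{|P(w)|:w\in(W\cup W')\cap[-5,5]^4\}.$$
The fourth derivatives of $g$ are $O(t^4)$. Hence the restrictions of $g$ to $W$ and $W'$ have derivatives up to order four bounded by $CM$.

*Step 1: the value and gradient at $\mathbf 1$ are small.* Let $v$ be one of $e_3-e_4$, $2e_3-e_4$, $e_1-e_2$ and $2e_1-e_2$. At the points $\mathbf 1\pm3\sqrt\eta\,v$, the value of $D$ is $9\eta/4$ or $9\eta/2$, and $a,b$ are close to one. So $g\ge0$ there, and
$$g(\mathbf 1)\pm3\sqrt\eta\,\partial_vg(\mathbf 1)\ge-CM\eta .$$
The four vectors span $\mathbb R^4$, and $g(\mathbf 1)<0$. Thus

$$
|g(\mathbf 1)|\le CM\eta,\qquad|\nabla g(\mathbf 1)|\le CM\sqrt\eta . \tag{5.5}
$$

The hypothesis of the lemma now gives $t^4\le CM/C_0$.

*Step 2: some second derivative is large.* We claim that there is an absolute constant $c_1>0$ such that, if $g(\mathbf 1)<0$ and $t,\eta,t^4/M\le c_1$, then

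$$
\max_{v\in\mathcal D}\partial_v^2g(\mathbf 1)\ge c_1M. \tag{5.6}
$$

Otherwise take a sequence of counterexamples with $c_1\to0$. Along a subsequence, $P/M$ converges on $W$ and $W'$ to polynomials $P_1$ and $P_2$ of degree at most three. They agree on $W\cap W'$ and are not both zero. The functions $g/M$ have the same limits.

By (5.5), $P_1$ and its gradient vanish at $\mathbf 1$. Its second derivatives there in the directions $\mathbf 1,e_3,e_4$ are nonpositive. By (5.4), $P_1\ge0$ on
$$O=\{w\in W\cap(-5,5)^4:\ a>0,\ b\ne0,\ 0<D/(ab)<1\}.$$

The zero set of $D$ in $W$ is the union of the planes $\Pi_r=\mathrm{span}(\mathbf 1,e_r)$, $r=3,4$. Since $D$ changes sign across each plane, all their points in $(-5,5)^4$ with $a>0$ lie in the closure of $O$. In particular, $P_1\ge0$ on $\Pi_r$ near $\mathbf 1$.

The Hessian of this restriction at $\mathbf 1$ is therefore positive semidefinite. It has nonpositive diagonal in the basis $\mathbf 1,e_r$, so it is zero. What remains is a nonnegative homogeneous cubic in $w-\mathbf 1$, which is also zero. Thus $P_1$ vanishes on both planes, and $P_1=DL$ with $L$ affine on $W$.

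On $O$, the sign of $D$ is that of $b$. So $bL\ge0$ on the closure of $O$. Letting $b$ change sign within $\Pi_3$ and $\Pi_4$ shows that $L$ vanishes at $s(1,1,-1,1)$ and $s(1,1,1,-1)$ for $0<s<5$. These points affinely span $W\cap\{b=0\}$. Hence $P_1=\tau bD$ for a constant $\tau$, and by symmetry $P_2=\tau'aD$.

On $W\cap W'$, the functions $a,b$ are independent coordinates and $D=-(a-b)^2/4$. Agreement of $P_1$ and $P_2$ there forces $\tau=\tau'=0$. This contradiction proves (5.6).

*Step 3: conclusion.* Take $C_0$ large and $c_0$ small, so that Step 2 applies, and let $v$ attain the maximum in (5.6). The line $\mathbf 1+sv$ lies in $W$ or $W'$. Therefore
$$g(\mathbf 1+sv)\ge M\big(c_1s^2/2-C\eta-C\sqrt\eta\,|s|-C|s|^3\big).$$
This is nonnegative in the stated range, after enlarging $C_0$ and reducing $c_0$ if necessary. $\square$

We finish with a covering argument of the kind used for approximating convex bodies by polytopes. Let
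$$Z_j=\{y\in[0,\log2]^4:\ F_j(\chi(e^y))<-C_0\eta t^4\},$$
with the exponential taken coordinatewise. In the coordinates $y$, the five motions in Lemma 5.3 are translations in the directions $v\in\mathcal D$. So every $y\in Z_j$ has a direction $v$ such that $y+sv\notin Z_j$ for $C\sqrt\eta\le|s|\le c$.

Let $Z_{j,v}$ be the set of $y\in Z_j$ for which $v$ has this property. It is Borel because $Z_j$ is $\sigma$-compact. On a line in direction $v$, two points of $Z_{j,v}$ within $c$ of each other are within $C\sqrt\eta$ of each other. By Fubini's theorem, each $Z_{j,v}$, and hence $Z_j$, has volume at most $C\sqrt\eta$.

Choose $\eta=c_2/J^2$ with $c_2$ a small absolute constant, and $t=20\rho/\eta$. If $t>c_0$, then $J^6\rho^4\ge c\rho\ge c\rho^2$ and (5.2) suffices. Otherwise $Z_1,\dots,Z_J$ cannot cover the cube. So some $x=\chi(\beta)$ with $\beta\in[1,2]^4$ satisfies
$$F_j(x)\ge-C_0\eta t^4=-CJ^6\rho^4\quad\text{for all }j.$$

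Finally, $x_{13}x_{24}-x_{12}x_{34}\ge\eta t^2=20t\rho$. The entries of $x$ are at most $4t$, so changing each by at most $\rho$ changes each of the two products by at most $9t\rho$. Members of $\mathcal C(T)$ satisfy $|\sigma_{13}\sigma_{24}|\le|\sigma_{12}\sigma_{34}|$, and hence $d(\Sigma(x))\ge\delta$.

In every case, the entries of $\Sigma(x)-I$ are $O(\delta)$ for fixed $J$. This proves part (a). $\square$

### 5.2 Approximate constraints

In the rest of the paper, all constants may depend on $T$. For parts (b) and (c) we need an auxiliary error bound. Its proof pivots on a largest entry, a standard device in low-rank approximation (Goreinov and Tyrtyshnikov, 2001). Related entrywise fitting problems on trees are treated by Boix-Adserà et al. (2021) and Kandiros et al. (2023).

In the following conditions the indices are distinct, and $\mu$ denotes the sum of the moduli of the four entries that appear.

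- **(E1)** $|\sigma_{pq}\sigma_{qr}-\sigma_{pr}|\le\varepsilon$ if $q$ lies on the path from $p$ to $r$.
- **(E2)** $|\sigma_{pr}\sigma_{qs}-\sigma_{ps}\sigma_{qr}|\le\varepsilon\mu$ if $ph(p,q)\cap ph(r,s)=\emptyset$.
- **(I1)** If the three paths among $p,q,r$ meet at a latent node, then $\sigma_{pq}\sigma_{pr}\sigma_{qr}\ge0$ or one of the factors has modulus at most $\varepsilon$.
- **(I2)** For the same triples, $|\sigma_{pq}\sigma_{qr}|\le|\sigma_{pr}|+\varepsilon$.
- **(I3)** $|\sigma_{pr}\sigma_{qs}|\le|\sigma_{pq}\sigma_{rs}|+\varepsilon\mu$ if an edge with two latent ends separates $\{p,q\}$ from $\{r,s\}$.

**Lemma 5.4.** *If a correlation matrix satisfies these conditions with $0<\varepsilon\le1$, then $d(\Sigma)\le C_T\varepsilon$. If $T$ has no latent node, (E1) suffices.*

*Proof.* *Step 1: equalities.* Let $\mathcal V(T)$ be the set of matrices obtained from (2.1) by allowing arbitrary nonzero real weights, and including a factor $s_v\in\{-1,1\}$ for each latent node $v$ on the path. We show by induction on the number of nodes that (E1) and (E2) place $\Sigma$ within $C\varepsilon$ of $\mathcal V(T)$. This is clear for a single edge.

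If $T$ has an observed inner node, split it there into two smaller trees that share this node, and fit both. By (E1), the combined weights fit the remaining entries to within $C\varepsilon$.

Suppose next that there is no such node, but some edge $vw$ has two latent ends. Choose observed nodes $a$ on the side of $v$ and $b$ on the side of $w$ maximizing $|\sigma_{ab}|$. Fit $\Sigma'$ on the side of $v$ with $b$ attached to $v$ as a leaf. Likewise fit $\Sigma''$ on the side of $w$ with $a$ attached to $w$. Keep the fitted parameters within the two sides.

If $|\sigma_{ab}|\le\varepsilon$, give $vw$ a sufficiently small weight. Otherwise give it weight $\theta'_{vb}\theta''_{wa}/\sigma_{ab}$. The entry for $p,r$ on opposite sides is then $\sigma'_{pb}\sigma''_{ar}/\sigma_{ab}$. By maximality of $|\sigma_{ab}|$, this is within $C\varepsilon$ of $\sigma_{pb}\sigma_{ar}/\sigma_{ab}$, which is within $4\varepsilon$ of $\sigma_{pr}$ by (E2).

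The remaining case is a star with latent center. Label the leaves so that $|\sigma_{12}|$ is the largest off-diagonal modulus and $|\sigma_{13}|$ is largest among $|\sigma_{1p}|,|\sigma_{2p}|$, $p\ge3$. We may assume $\sigma_{12}\ne0$. Put $\omega=\sigma_{23}/\sigma_{13}$, or $\omega=0$ if $\sigma_{13}=0$. For distinct $p,q\ge3$, (E2) gives
$$|\sigma_{2p}-\omega\sigma_{1p}|\le4\varepsilon,\qquad|\sigma_{pq}-\sigma_{1p}\sigma_{2q}/\sigma_{12}|\le4\varepsilon .$$
So $\Sigma$ is within $8\varepsilon$ of the matrix with the same first row and other off-diagonal entries $\tau\sigma_{1p}\sigma_{1q}$, where $\tau=\omega/\sigma_{12}$. This matrix is in the closure of $\mathcal V(T)$. Indeed, after perturbing zeros, take $s=\operatorname{sign}\tau$, $\theta_1=|\tau|^{-1/2}$ and $\theta_p=s\sigma_{1p}/\theta_1$.

Changing entries by at most $C\varepsilon$ preserves (I1)–(I3), with $\varepsilon$ replaced by a constant multiple. This is immediate for (I1) and (I2). For (I3), the new difference of products is at most $C(\varepsilon\mu+\varepsilon^2)$ and also at most $\mu^2$, where $\mu$ refers to the new entries. It is therefore at most $C\varepsilon\mu$. We may thus assume $\Sigma\in\mathcal V(T)$ and make a bounded number of further changes of size $C\varepsilon$.

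*Step 2: signs.* Define the *strength* of a branch at a latent node $v$ as the largest modulus of the product of weights from $v$ to an observed node in that branch. Suppose $s_v=-1$, and let $\alpha_1\ge\alpha_2\ge\alpha_3$ be the three largest strengths. The three entries among nodes attaining them have negative product. Hence (I1) gives $\alpha_2\alpha_3\le C\varepsilon$.

Reverse $s_v$ and the sign of the edge into the strongest branch. Only entries joining two of the other branches change, each by at most $2\alpha_2\alpha_3$. We may therefore assume that all $s_v=1$.

*Step 3: moduli.* We use induction on the number of latent nodes. If every edge with a latent end has $|\theta_e|\le1$, truncate the other weights to $[-1,1]$. These weights are entries of $\Sigma$ and have modulus at most $1+C\varepsilon$, so we are done.

Otherwise let $e=vw$ have $v$ latent and $\theta=|\theta_e|>1$. It suffices to make $\theta_e=1$ while changing entries by at most $C\varepsilon$. We can then contract $e$. The new tree has one latent node fewer, its set $\mathcal C$ is contained in $\mathcal C(T)$, and its conditions (I2) and (I3) are among those of $T$.

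Let $\alpha\ge\beta$ be the two largest strengths at $v$ among branches not containing $w$, attained at $p$ and $q$. The *first move* sets $\theta_e$ to one and multiplies the other weights at $v$ by its old value. This changes entries by at most $(\theta^2-1)\alpha\beta$. If $w$ is observed, that quantity equals $|\sigma_{pw}\sigma_{wq}|-|\sigma_{pq}|$, and (I2) finishes the argument.

If $w$ is latent, define $\alpha'\ge\beta'$ at $w$ in the same way, attained at $r$ and $s$. Apply (I3) to $\sigma_{ps}\sigma_{qr}$ and divide by $\theta^2\alpha\beta\alpha'\beta'$. This gives
$$(1-\theta^{-2})\min\{\theta^2\alpha\beta,\ \theta^2\alpha'\beta',\ \theta\beta\alpha',\ \theta\alpha\beta'\}\le C\varepsilon .$$
By symmetry, the minimum may be assumed to be the first or the third term. If it is the first, use the first move.

If it is the third, then $\beta\le\theta\beta'\le\theta\alpha'$. Multiply the weight of the edge from $v$ toward $p$ by $\theta_e$, and divide all other weights at $v$ by $\theta_e$. Only paths through $v$ that avoid the branch of $p$ are affected. Their entries have modulus at most $\theta\beta\alpha'$ and are multiplied by $\theta^{-2}$. The change is again at most $C\varepsilon$. $\square$

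### 5.3 Proof of Theorem 2.1(b) and (c)

**Kernels.** Let $f$ be a nonconstant polynomial of degree at most four in the entries of $\Sigma$. Let $f^\sharp$ be the symmetric function of four matrices, affine in each, with $f^\sharp(\Sigma,\Sigma,\Sigma,\Sigma)=f(\Sigma)$. Form the sample second-moment matrices $S_1,\dots,S_4$ from four disjoint groups of $\lfloor k/4\rfloor$ observations. The kernel $h_f=f^\sharp(S_1,\dots,S_4)$ is unbiased for $f$.

At a correlation matrix $\Sigma$, the entries of $S_i-\Sigma$ have standard deviation at most $4u$. Expanding $f^\sharp$ about $\Sigma$ and using independence gives
$$\mathrm{sd}_\Sigma(h_f)\le C\|f\|,\qquad\text{where }\ \|f\|=\sum_{\mathbf a}u^{|\mathbf a|}\,|\partial^{\mathbf a}f(\Sigma)|/\mathbf a!$$
and the sum runs over all multi-indices, including zero. This norm is submultiplicative, so $\varphi(f)=|f(\Sigma)|/\|f\|$ satisfies $\varphi(fg)\ge\varphi(f)\varphi(g)$. If $f(\Sigma)>0$, then $h_f$ has margin at least $c\varphi(f)$.

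Put $\varepsilon=\delta/(2C_T)$, with $C_T\ge1$ from Lemma 5.4. Then $\varepsilon/u$ has order $\rho$, and every $\delta$-alternative violates one of the five conditions. For each condition we now give polynomials that detect its failure, to be included for all relevant choices of indices. Their validity follows from (2.1) and the arguments indicated.

**Failure of (E1).** Use $\pm(\sigma_{pq}\sigma_{qr}-\sigma_{qq}\sigma_{pr})$. One of these exceeds $\varepsilon$. Since $\|f\|\le|f(\Sigma)|+6u$, it has $\varphi\ge c\rho$.

**Failure of (E2).** Use the tetrad with both signs. More generally, let $f$ be a sum or difference of two products of two entries, with all four entries distinct, and suppose $|f(\Sigma)|>\varepsilon\mu$. Then $\mu>\varepsilon$ and $\|f\|=|f(\Sigma)|+u\mu+2u^2$. Hence

$$
\varphi(f)\ge c\rho\min\{1,\mu/u\}\ge c\rho^2. \tag{5.7}
$$

**Failure of (I2).** Use $\sigma_{pq}^2\sigma_{qr}^2-\sigma_{qq}^2\sigma_{pr}^2$. It is positive, and both of its quadratic factors exceed $\varepsilon$ in modulus. So $\varphi\ge c\rho^2$.

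**Failure of (I1).** Write $z_1,z_2,z_3$ for the three entries, and fix an integer $\ell\ge1$. Use $-z_1z_2z_3$ together with the $4\ell^3$ polynomials
$$1-\sum_{i=1}^3\Big(\frac{z_i}{\xi_i}-1\Big)^2,\qquad \xi_i\in\{\pm\varepsilon(5/4)^j:0\le j<\ell\},\quad \xi_1\xi_2\xi_3<0 .$$
These are valid because they are positive only where each $z_i$ has the sign of $\xi_i$.

If all $|z_i|<\varepsilon(5/4)^\ell$, some $\xi$ has $z_i/\xi_i\in[1,5/4)$ for every $i$. Its polynomial has value at least $13/16$ and norm at most $C\rho^{-2}$. Otherwise use the cubic, for which $\varphi\ge\prod_i|z_i|/(|z_i|+u)$. In both cases
$$\varphi\ge c\min\{\rho^2,(5/4)^\ell\rho^3\}.$$

**Failure of (I3).** Fix an integer $L\ge1$. Use the quartic $\sigma_{pr}^2\sigma_{qs}^2-\sigma_{pq}^2\sigma_{rs}^2$ together with the quadrics

$$
\pm2\lambda\sigma_{pr}\sigma_{qs}-\lambda^2\sigma_{pq}^2-\sigma_{rs}^2,\qquad\lambda=\Big(\frac i{5L}\Big)^3,\quad 0\le i\le5L, \tag{5.8}
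$$

and those with $\sigma_{pq}$ and $\sigma_{rs}$ exchanged. They are valid by $|\sigma_{pr}\sigma_{qs}|\le|\sigma_{pq}\sigma_{rs}|$ and the inequality of arithmetic and geometric means.

By symmetry, assume $a=|\sigma_{pq}|\ge b=|\sigma_{rs}|$. Put $A=a+\varepsilon$ and $B=b+\varepsilon$. Failure of (I3) implies $|\sigma_{pr}|>\varepsilon$, and then $|\sigma_{pr}\sigma_{qs}|>AB$. So the quartic is at least

$$
(AB-ab)AB\ge\varepsilon A^2B\ge\varepsilon^4. \tag{5.9}
$$

If $\mu\ge u$, applying (5.7) to its two factors gives $\varphi\ge c\rho^2$.

Now let $\mu<u$. The quartic then has norm at most $Cu^4$, and each quadric has norm at most $Cu^2$. If $A^2B\ge L^6\varepsilon^3$, then (5.9) gives $\varphi\ge cL^6\rho^4$ for the quartic.

Otherwise $\lambda_*=B/A\le1$ satisfies $A\lambda_*^{1/3}<L^2\varepsilon$. Some $\lambda$ in (5.8) has $0\le\lambda_*-\lambda\le3\lambda_*^{2/3}/(5L)$, and for this value
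$$(\lambda A-B)^2\le\frac{9}{25}\,\frac{BA\lambda_*^{1/3}}{L^2}<\frac{\varepsilon B}2 .$$
With the appropriate sign, the quadric is at least
$$2\lambda AB-\lambda^2A^2-b^2=B^2-b^2-(\lambda A-B)^2\ge\varepsilon B/2\ge\varepsilon^2/2 .$$
It therefore has $\varphi\ge c\rho^2$.

**Counting.** We have used at most $C(\ell^3+L)$ polynomials. For $J\ge J_T$ we can keep this number below $J$ with $\ell\ge cJ^{1/3}$ and $L\ge cJ$.

If $\kappa=1$, only (E1) is needed. If $\kappa=3$, condition (I3) is vacuous and the margin is at least $c\min\{\rho^2,(5/4)^\ell\rho^3\}$. If $\kappa=4$, we also use $(5/4)^\ell\ge cJ^6$ and obtain $c\min\{\rho^2,J^6\rho^4\}$. This proves (b).

For (c), omit the two families indexed by $\xi$ and $\lambda$. Failure of (E1), (E2), (I2), (I1) or (I3) makes one of the remaining polynomials at least $\varepsilon$, $\varepsilon^2$, $\varepsilon^2$, $\varepsilon^3$ or $\varepsilon^4$, respectively. All of these polynomials are in the list of Leung and Drton, with one exception. When all three tetrads of a quadruple vanish on the model, only two need to be listed. The third is their difference up to sign, so a listed one has modulus at least $\varepsilon^2/2$. The same division into the three kinds of trees gives the bound $c_T\delta^\kappa$. $\square$
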